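\documentclass[onecolumn,nofootinbib,10pt,aps,prx]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtcolorbox[auto counter]{protocolbox}[2][]{colback=black!3,fonttitle=\bfseries,title=Box \thetcbcounter: #2,#1}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bur}{Bur}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Every Stable Basis-Independent Property of a Low-Rank State\\ Is Learnable from Constantly Many Copies of Its Purification}
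\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A purification with a few ancilla qubits is known to reduce the single-copy sample complexity of several nonlinear properties from exponential to constant.
We determine the extent of this phenomenon for basis-independent properties of a bounded-rank state and a fixed number of bounded observables.
When the observables are known to constant precision, such a property can be estimated with \emph{constantly} many single-copy measurements on the purification if and only if it is \emph{stable}: uniformly continuous in the state and, in operator norm, in the observables, independently of the dimension.
Unlimited quantum memory does not enlarge this class.
The proof rests on a dimension-free Uhlmann theorem, by which two purifications with close low-order correlations are related by a unitary that almost commutes with the observables.
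For stable properties that are also unchanged by isometric embeddings, we prove a dichotomy.
Either the property takes the same value on every state and on its purification, and then no purification is needed, or estimating it on $n$ qubits without purification takes $\Omega(2^{(n-q)/2})$ copies with $q$ qubits of persistent memory.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Reconstructing an $n$-qubit state takes exponentially many copies even when its rank is small~\cite{haah}.
Experiments on large systems therefore aim at selected properties, and it is important to know which properties can be estimated at a cost independent of the system size.
The answer depends on the resources of the learner.
Quantum memory makes purity estimation and principal component analysis exponentially cheaper than they are with single-copy measurements~\cite{cchl,acq,huang}.
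For purity, the memory must hold almost an entire copy of the state~\cite{cgy,as}.

Liu, Gong, Du, and Cai~\cite{lgdc} found a much smaller resource with a similar effect.
Suppose that the target state $\rho$ on a system $A$ is the marginal of a pure state $\Psi$ on $AB$, where $B$ has constantly many qubits.
They showed that constantly many single-copy measurements on $\Psi$ estimate the moments of $\rho$ and virtually cooled expectation values, as well as principal components and quantum Fisher information under spectral gap assumptions.
All four tasks are exponentially hard for single-copy measurements on $\rho$.
They asked for a characterization of the functions that purification makes estimable with constantly many samples.

General results are available for joint measurements.
Copies of $\rho$ can be converted into copies of a random purification~\cite{twz}, so a learner with unlimited memory gains nothing from $B$ (see also Ref.~\cite{cwz}).
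For unitarily invariant functions of several low-rank states, the dimension can be replaced by the rank in the sample complexity~\cite{lowetan}.
For single-copy measurements on $\rho$, there are now optimal bounds for moments and weighted moments~\cite{liu}, and a lower bound for all nontrivial spectral testing problems~\cite{abl}.

Many physical properties, however, relate the state to observables of large rank, such as a Hamiltonian, a set of charges, or the generators of a sensing task.
They have the form $f(\rho;O_1,\dots,O_k)$ and are unchanged when the state and the observables are rotated together.
Exact symmetry does not reduce the dimension here.
Two generic observables generate the full matrix algebra, and once they are fixed, basis independence places no constraint on how $f$ depends on $\rho$.
This leaves the following question.

\begin{center}
\emph{Which properties $f(\rho;O_1,\dots,O_k)$ can be learned from constantly many copies of a purification,\\ and for which of them is the purification needed?}
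\end{center}

One condition is clearly necessary.
If the observables are known only to finite precision, then $f$ must be insensitive to small changes of the observables and of the state.
Our main result is that this condition is also sufficient.

\begin{theorem}[Informal, see Theorems~\ref{thm:tomo} and~\ref{thm:char}]
Fix the number of qubits in $B$ and the number $k$ of bounded observables, and suppose that the observables are known to constant precision.
A basis-independent property can be estimated to every constant error from $\cO(1)$ single-copy measurements on $\Psi$ if and only if it is stable, that is, uniformly continuous in $\rho$ and in the operator norm of the $O_j$, independently of the dimension.
The same condition characterizes constant sample complexity with unlimited quantum memory.
\end{theorem}

\noindent No formula for $f$ and no spectral gap is assumed.
One nonadaptive protocol serves all stable properties, because it reconstructs $\rho$ up to a unitary that almost commutes with the observables.
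Our second result identifies the properties for which purification gives an advantage.

\begin{theorem}[Informal, see Theorem~\ref{thm:dich}]
In the same setting, let $f$ be stable and unchanged by isometric embeddings of the system.
If $f(\rho;O)=f(\Psi;O\otimes I_B)$ always holds, then $\cO(1)$ single-copy measurements on $\rho$ estimate $f$.
Otherwise, for suitable observables and some constant error, every protocol that receives copies of $\rho$ and keeps $q$ qubits of memory needs $\Omega(2^{(n-q)/2})$ copies.
\end{theorem}

\noindent A single finite example on which the two values differ thus yields an exponential separation.
The memory may remain coherent for the whole experiment, whereas in Ref.~\cite{lgdc} it is measured after every second copy.

The main tool is a version of Uhlmann's theorem~\cite{uhlmann} for approximate symmetries.
Its closest predecessor is the homogeneity theorem for pure states of $C^*$-algebras~\cite{fkk,kos}, whose proof connects nearby pure states by an almost central unitary.
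There, the correlations to be matched and the required precision depend on the algebra and on the state.
Learning requires both to be independent of the unknown state and of the dimension, and we obtain this with explicit bounds.
The overall conclusion parallels the theorem of Newman and Sohler that every property of hyperfinite graphs is testable~\cite{ns}, with low rank in the role of hyperfiniteness.

In Sec.~\ref{sec:upper}, we present the Uhlmann theorem, the protocol, and the characterization.
In Sec.~\ref{sec:lower}, we state the dichotomy.
In Sec.~\ref{sec:disc}, we examine the dependence on the accuracy, give an algebraic description of the properties in the dichotomy, and treat functions that come without a list of observables.
Sec.~\ref{sec:outlook} lists what remains open.
The proofs are in Appendices~\ref{app:uhl}--\ref{app:lower}.

\section{Constant Sample Complexity for All Stable Properties}\label{sec:upper}

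Let $A=\bC^d$ and $B=\bC^r$, where $r$ is a power of two.
We identify a purification $\ket\Psi=\sum_{a,b}X_{ab}\ket a\ket b$ with the $d\times r$ matrix $X$, so that $\rho=XX^\dagger$ and $\norm X_2=1$.
The norms $\norm\cdot$, $\norm\cdot_1$, and $\norm\cdot_2$ are the operator, trace, and Hilbert--Schmidt norms.
By Uhlmann's theorem, the Bures distance between $\rho=XX^\dagger$ and a state $\sigma$ of rank at most $r$ is
\begin{equation}
\Bur(\rho,\sigma)=\min_{Y\in\bC^{d\times r}:\ YY^\dagger=\sigma}\norm{X-Y}_2 .
\end{equation}
It lies between $\frac12\norm{\rho-\sigma}_1$ and $\norm{\rho-\sigma}_1^{1/2}$.

\subsection{Stable Properties}

Fix $r$ and $k\ge1$.
An \emph{instance} $(\rho,O)$ consists of a state of rank at most $r$ and a tuple $O=(O_1,\dots,O_k)$ of Hermitian operators of norm at most one, in any finite dimension.
The distance between two instances of equal dimension is
\begin{equation}
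D\big((\rho,O),(\sigma,O')\big)=\Bur(\rho,\sigma)+\norm{O-O'},\qquad \norm{O-O'}=\max_j\norm{O_j-O_j'} .
\end{equation}

\begin{definition}
A \emph{property} is a real function on instances such that $f(U\rho U^\dagger;UOU^\dagger)=f(\rho;O)$ for every unitary $U$.
Let $\omega_f(x)$ be the supremum, over all dimensions, of the change in $f$ between two instances at distance at most $x$.
The property is
\begin{itemize}
\item \emph{stable} if $\omega_f(x)\to0$ as $x\to0$, and \emph{Lipschitz} if $\omega_f(x)\le x$;
\item \emph{intrinsic} if $f(J\rho J^\dagger;O')=f(\rho;O)$ for every isometry $J$ with $JO_j=O_j'J$ for all $j$.
\end{itemize}
\end{definition}

An intrinsic property ignores unoccupied sectors and idle pure ancillas.
The quantities $\Tr\rho^t$ and $\Tr(O_1\rho^t)$ are stable and intrinsic.
So is the gap-weighted principal component $(\lambda_0-\lambda_1)\langle\psi_0|O_1\ket{\psi_0}$, where $\lambda_0\ge\lambda_1\ge\cdots$ are the eigenvalues of $\rho$, because it is a continuous function of the $r\times r$ matrices $X^\dagger X$ and $X^\dagger O_1X$.

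The quantum Fisher information is stable and intrinsic by the variational formula~\cite{fi}
\begin{equation}
F_{O_1}(\rho)=4\min_{h=h^\dagger,\ \norm h\le1}\norm{O_1X-Xh}_2^2 .
\end{equation}
The constraint $\norm h\le1$ does not change the minimum.
In the Schmidt bases, an unconstrained minimizer is the entrywise product of a compression of $O_1$ with the positive matrix $2\sqrt{\lambda_a\lambda_b}/(\lambda_a+\lambda_b)$, whose diagonal entries are one.
An example that is stable but not intrinsic is the ergotropy $\Tr(\rho O_1)-\min_U\Tr(U\rho U^\dagger O_1)$.

\subsection{Uhlmann's Theorem for Approximate Symmetries}

A \emph{word} $w$ of length $|w|=t\ge0$ is a string of letters $(j_1,s_1),\dots,(j_t,s_t)$ from $\{1,\dots,k\}\times\{\pm1\}$.
It defines a unitary and an $r\times r$ \emph{moment matrix},
\begin{equation}
U_w=e^{is_1O_{j_1}}\cdots e^{is_tO_{j_t}},\qquad M_w(X,O)=X^\dagger U_wX .
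\end{equation}
Note that $\norm{M_w}_2\le1$.
Put $\kappa=4k$, so that $\sum_w\kappa^{-|w|}=2$.
We compare families of moment matrices in the norm
\begin{equation}
\norm M_\kappa^2=\sum_w\kappa^{-2|w|}\norm{M_w}_2^2 .
\end{equation}
The role of the purification is to make these matrices linear in the measured state.

\begin{observation}\label{obs:linear}
For every operator $E$ on $A$, we have $\Tr_A[(E\otimes I)\proj\Psi]=(X^\dagger EX)^{\mathsf T}$.
\end{observation}

If $X$ and $Y$ have exactly the same moment matrices, then $U_wX\mapsto U_wY$ extends to a unitary that commutes with $O$ and maps $X$ to $Y$.
An experiment provides only finitely many moments, each with some error.
The next theorem shows that this is enough if the unitary is allowed to commute approximately.

\begin{theorem}[Uhlmann's theorem for approximate symmetries]\label{thm:uhl}
Let $\eta\in(0,1]$, let $L\ge1$ be an integer, and put
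\begin{equation}\label{eq:tau}
\tau=\frac{\eta^4}{200\sqrt r\,\kappa^L}.
\end{equation}
Let $X\in\bC^{d\times r}$ and $Y\in\bC^{d'\times r}$ be purifications, with observable tuples $O$ and $O'$, such that $\norm{M(X,O)-M(Y,O')}_\kappa\le\tau$.
\begin{enumerate}
\item[(a)] There is a unitary $W$ on $\bC^d\oplus\bC^{d'}$ with $\norm{W\binom X0-\binom0Y}_2\le\eta$ and $\norm{[W,O_j\oplus O_j']}\le6/L$ for all $j$.
\item[(b)] If $d=d'$ and $O=O'$, there is a unitary $W$ on $\bC^d$ with $\norm{WX-Y}_2\le\eta$ and $\norm{[W,O_j]}\le48/(\eta^2L)$ for all $j$.
\end{enumerate}
\end{theorem}

\noindent The hypothesis concerns expectation values in two states, while the commutator bounds hold in operator norm on the whole space.
In Appendix~\ref{app:uhl}, we construct a filter that almost commutes with the observables and separates $\binom XY$ from $\binom X{-Y}$.
Exponentiating it gives (a).
Feeding one output of the resulting unitary back into an input removes the second summand and gives (b).

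\subsection{Tomography up to an Approximate Symmetry}

Theorem~\ref{thm:uhl} suggests measuring the moments and returning any state that fits them, as in Box~\ref{box:protocol}.
We write $\operatorname{Re}U=(U+U^\dagger)/2$ and $\operatorname{Im}U=(U-U^\dagger)/2i$.
Each measurement on $A$ is a Hadamard test with one ancilla qubit, and no gate couples $A$ to $B$.

\begin{protocolbox}[label={box:protocol}]{Universal purification-assisted protocol}
\textbf{Parameters:} $\eta$ and $L$. With $\tau$ from Eq.~\eqref{eq:tau}, set $T=\lceil2560r^2/\tau^2\rceil$ and $T_w=\lfloor T\kappa^{-|w|}\rfloor$.

\textbf{Protocol:}
\begin{enumerate}
\item[(1)] \emph{Measurement}: For each word $w$ and each of the two operators $E=\operatorname{Re}U_w$ and $E=\operatorname{Im}U_w$, use $T_w$ copies.
On each copy, measure $A$ with $\{(I\pm E)/2\}$ to obtain a sign $a$.
Measure $B$ in a uniformly random one of $r+1$ mutually unbiased bases to obtain a vector $v$.
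Record $a\,[(r+1)\proj v-I]^{\mathsf T}$.
\item[(2)] \emph{Averaging}: Let $\hat M_w$ be the mean record for $\operatorname{Re}U_w$ plus $i$ times the mean record for $\operatorname{Im}U_w$. If $T_w=0$, set $\hat M_w=0$.
\item[(3)] \emph{Fitting}: Choose $Y\in\bC^{d\times r}$ with $\norm Y_2=1$ that minimizes $\norm{M(Y,O)-\hat M}_\kappa$. Output $\hat\rho=YY^\dagger$.
\end{enumerate}
\end{protocolbox}

\begin{theorem}\label{thm:tomo}
Let $\eta,\delta\in(0,1]$.
The protocol uses $\cO(r^3\eta^{-8}(4k)^{2L})$ copies.
For every instance and every purification, the following hold with probability at least $9/10$.
\begin{enumerate}
\item[(a)] If $L\ge48/(\eta^2\delta)$, there is a unitary $W$ with $\Bur(W\rho W^\dagger,\hat\rho)\le\eta$ and $\norm{WOW^\dagger-O}\le\delta$.
Consequently, simultaneously for all properties $f$,
\begin{equation}\label{eq:err}
|f(\hat\rho;O)-f(\rho;O)|\le\omega_f(\eta+\delta).
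\end{equation}
\item[(b)] If $L\ge6/\delta$, then Eq.~\eqref{eq:err} holds simultaneously for all intrinsic properties.
The same error bound holds if $(\hat\rho,O)$ is replaced by the best fit in a finite list of instances that depends only on $r,k,\eta,L$.
\end{enumerate}
\end{theorem}

Taking $\eta=\delta=\epsilon/2$, all Lipschitz properties are estimated to error $\epsilon$ with $r^3(2k)^{\cO(1/\epsilon^3)}$ copies, and all intrinsic Lipschitz properties with $r^3(2k)^{\cO(1/\epsilon)}$ copies.
At constant error, these bounds remain polynomial in $n$ for $\mathrm{poly}(n)$ observables and $\cO(\log n)$ purification qubits.

The fit in step (3) need not be computationally efficient.
For intrinsic properties, however, part (b) replaces it by a table lookup that is independent of $d$.
The learner then needs the controlled gates $e^{\pm iO_j}$ and no classical description of the observables.

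The distance to a set is a Lipschitz function, so the theorem also gives a tolerant tester for every basis-independent set of instances.

\begin{corollary}
Let $\mathcal P$ be any set of instances that is closed under simultaneous unitary conjugation.
Then $\min\{1,D((\rho,O),\mathcal P)\}$ can be estimated to error $\epsilon$ from $r^3(2k)^{\cO(1/\epsilon^3)}$ single-copy measurements on a purification.
Here the distance is to members of $\mathcal P$ of the same dimension, and it allows changes to both $\rho$ and $O$.
\end{corollary}

\subsection{The Characterization}

A protocol \emph{estimates $f$ to error $\epsilon$ with tolerance $\delta$} if it is given a nominal tuple $\tilde O$ and, for every instance $(\rho,O)$ with $\norm{O-\tilde O}\le\delta$, returns $f(\rho;O)$ to within $\epsilon$ with probability at least $2/3$.
A protocol that uses a purification must succeed for every purification on $AB$.
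We call $f$ \emph{robustly learnable} in an access model if, for every $\epsilon>0$, this is possible with a positive tolerance and a number of copies that do not depend on $d$ or $\tilde O$.

\begin{theorem}[Characterization]\label{thm:char}
Fix $r$ and $k$. For a property $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is stable.
\item[(ii)] $f$ is robustly learnable by nonadaptive single-copy measurements on a purification.
\item[(iii)] $f$ is robustly learnable by arbitrary joint measurements on copies of $\rho$.
\item[(iv)] $f$ is robustly learnable by arbitrary joint measurements on copies of a purification.
\end{enumerate}
\end{theorem}

\noindent The tolerance is needed for the necessity of stability.
If $O$ were known exactly, a discontinuous function of $O$ alone could be evaluated without any copies.

\section{Exponential Overhead without Purification: A Dichotomy}\label{sec:lower}

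A purification is itself a state on $AB$, with observables $O_j\otimes I_B$.
We call a property \emph{purification blind} if
\begin{equation}\label{eq:blind}
f(\rho;O)=f(\proj\Psi;O\otimes I_B)
\end{equation}
for every instance and every purification.
Expectation values and variances are examples.

A protocol with \emph{$q$ qubits of memory} receives the copies one at a time.
It applies an arbitrary instrument with finitely many outcomes to the new copy and the memory, chosen according to all earlier outcomes.
It then keeps at most $q$ qubits for the next round.
Classical memory is unlimited, and $q=0$ gives adaptive single-copy measurements.

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix $r$ and $k$, and let $f$ be stable and intrinsic.
\begin{enumerate}
\item[(a)] If $f$ is purification blind, it is robustly learnable by nonadaptive single-copy measurements on $\rho$.
\item[(b)] Otherwise, there are constants $\epsilon_0,c>0$ such that, for all large $n$, some tuple $O$ acting on a constant number of the $n$ qubits has the following property.
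Every protocol with $q$ qubits of memory that estimates $f(\rho;O)$ to error $\epsilon_0$, for all $\rho$ of rank at most $r$, needs at least $c\,2^{(n-q)/2}$ copies of $\rho$.
This holds even when $O$ is known exactly.
\end{enumerate}
\end{theorem}

\noindent For (b), we take an instance that violates Eq.~\eqref{eq:blind} and hide $B$ in a large idle register by a random isometry.
A learner with small memory then sees only the marginal on $A$, and cannot distinguish $\proj\Psi$ from $\rho\otimes\proj0$.

For $r\ge2$, the one-qubit instance $\rho=I/2$, $O_1=\proj0$ violates Eq.~\eqref{eq:blind} for $\Tr\rho^t$ and $\Tr(O_1\rho^t)$ with $t\ge2$, for the gap-weighted principal component, and for the quantum Fisher information.
All four therefore fall under (b).
For particular properties, larger lower bounds are known without memory~\cite{liu} and with a memory that is measured every second round~\cite{cgy,lgdc}.
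For purity, an exponential lower bound against persistent memory was proved by Arunachalam and Schatzki~\cite{as}.

\section{Discussion}\label{sec:disc}

\subsection{Dependence on the Accuracy}

The sample complexity in Theorem~\ref{thm:tomo} is exponential in $1/\epsilon$.
For intrinsic Lipschitz properties, its exponent is optimal up to a constant factor in the worst case, even against unlimited memory.

\begin{theorem}\label{thm:opt}
For every $k\ge3$ and $0<\epsilon\le1/13$, there is an intrinsic Lipschitz property whose estimation to error $\epsilon$ requires at least $k^{\lfloor1/(13\epsilon)\rfloor/4}/\sqrt3$ copies.
This holds for pure states, exactly known observables, and arbitrary joint measurements.
\end{theorem}

\subsection{Relation to Virtual Cooling}

The virtual cooling quantity $\Tr(O_1\rho^t)$ is a special case of
\begin{equation}\label{eq:trace}
\Tr\big[\rho\,p_1(O)\,\rho\,p_2(O)\cdots\rho\,p_t(O)\big],\qquad t\ge1,
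\end{equation}
where $p_1,\dots,p_t$ are monomials in the observables.
Call the real part of a polynomial in finitely many such traces a \emph{trace polynomial}.
These functions generate the entire class in Theorem~\ref{thm:dich}.

\begin{theorem}\label{thm:poly}
Fix $r$ and $k$.
A property is stable and intrinsic if and only if it is a limit of trace polynomials, uniformly over all instances in all dimensions.
\end{theorem}

\subsection{Functions Given without Observables}

Now let $f_d$ be an arbitrary real function on the states of rank at most $r$ in dimension $d$.
The family $(f_d)$ is \emph{learnable with bounded readout} if, for every $\epsilon>0$, each $f_d$ can be estimated to error $\epsilon$ by an adaptive single-copy protocol on a purification whose decision tree has size bounded independently of $d$.
Each internal node of the tree specifies a measurement on $AB$, each edge an outcome, and each leaf an estimate.
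Random choices count as outcomes.

\begin{theorem}[Symmetry criterion]\label{thm:sym}
Fix $r$.
The family $(f_d)$ is learnable with bounded readout if and only if, for every $\epsilon>0$, there are $k$ and $\delta>0$ with the following property.
In each dimension there are observables $O_1,\dots,O_k$ of norm at most one such that $|f_d(\rho)-f_d(\sigma)|\le\epsilon$ whenever some unitary $W$ satisfies
\begin{equation}\label{eq:sym}
\Bur(W\rho W^\dagger,\sigma)\le\delta,\qquad\max_j\norm{[W,O_j]}\le\delta .
\end{equation}
\end{theorem}

\section{Summary and Outlook}\label{sec:outlook}

For basis-independent properties of a bounded-rank state and finitely many observables known to finite precision, we have answered the characterization question of Ref.~\cite{lgdc}.
Constant sample complexity is equivalent to stability, and single-copy measurements on a purification reach the same class as unlimited memory.
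For stable intrinsic properties, Eq.~\eqref{eq:blind} decides whether the purification is unnecessary or gives an exponential advantage.

Two gaps remain in these results.
For properties that are not intrinsic, the exponent of $k$ lies between order $1/\epsilon$ and order $1/\epsilon^3$.
For arbitrary functions $f_d$, Theorem~\ref{thm:sym} does not cover measurements whose number of outcomes grows with the dimension, a setting that contains all of constant-sample classical distribution testing.
It would also be useful to find the analogue of Eq.~\eqref{eq:blind} for joint measurements on a fixed number of copies, and to identify the stable properties whose cost is polynomial in $1/\epsilon$.

\appendix

\section{Two Lemmas and the Proof of the Uhlmann Theorem}\label{app:uhl}

The first lemma is a quantitative form of the quasicentral cutoffs used in the proof of Voiculescu's theorem~\cite{voic,arveson}.
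Its last estimate makes the cutoff robust to errors in the moments.

\begin{lemma}[An almost commuting filter]\label{lem:filter}
Let $O$ be a tuple of observables on a finite-dimensional space $\mathcal H$, let $Z_\pm:\bC^r\to\mathcal H$ be linear maps, and let $\beta>0$.
For every integer $L\ge1$, there is an operator $0\le P\le I$ such that
\begin{equation}
\norm{[P,O_j]}\le\frac1{L\cos1},\qquad
\norm{(I-P)Z_+}_2^2\le\beta,\qquad
\norm{PZ_-}_2^2\le\frac{r\kappa^{2L}}\beta\sum_w\kappa^{-2|w|}\norm{Z_-^\dagger U_wZ_+}_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=\beta/r$ and define
\begin{equation}
S=\sum_w\kappa^{-2|w|}U_wZ_+Z_+^\dagger U_w^\dagger,\qquad
g_l(x)=\frac x{x+\lambda\kappa^{-2l}},\qquad
g=\frac1L\sum_{l=0}^{L-1}g_l,\qquad P=g(S).
\end{equation}
Each $g_l$ is operator monotone on $[0,\infty)$, since inversion reverses the order of positive definite matrices.
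It takes values in $[0,1]$, so $0\le P\le I$.

Let $V=e^{\pm iO_j}$.
The words beginning with the corresponding letter contribute $\kappa^{-2}VSV^\dagger$ to $S$.
Hence $VSV^\dagger\le\kappa^2S$.
Since $g_l(\kappa^2x)=g_{l+1}(x)$, we have
\begin{equation}
g(\kappa^2x)-g(x)=\frac{g_L(x)-g_0(x)}L\le\frac1L .
\end{equation}
Operator monotonicity now gives
\begin{equation}
VPV^\dagger=g(VSV^\dagger)\le g(\kappa^2S)\le P+I/L .
\end{equation}
Applying this to $V^\dagger$ and conjugating by $V$ gives $P\le VPV^\dagger+I/L$.
Thus $\norm{[P,V]}\le1/L$, and so $\norm{[P,\sin O_j]}\le1/L$.
Write $\arcsin x=\sum_tc_tx^t$, where all $c_t\ge0$.
Since $O_j=\arcsin(\sin O_j)$ and $\norm{\sin O_j}\le\sin1$,
\begin{equation}
\norm{[P,O_j]}\le\frac1L\sum_ttc_t(\sin1)^{t-1}=\frac1{L\cos1}.
\end{equation}

Next, $g\ge g_0$ and $S\ge Z_+Z_+^\dagger$ imply $P\ge g_0(S)\ge g_0(Z_+Z_+^\dagger)$.
The operator $Z_+Z_+^\dagger$ has at most $r$ nonzero eigenvalues $\mu$, so
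\begin{equation}
\norm{(I-P)Z_+}_2^2\le\Tr[(I-P)Z_+Z_+^\dagger]\le\sum_\mu\frac{\lambda\mu}{\lambda+\mu}\le r\lambda=\beta .
\end{equation}
Finally, $g(x)\le\kappa^{2L}x/\lambda$ gives
\begin{equation}
\norm{PZ_-}_2^2\le\Tr(Z_-^\dagger PZ_-)\le\frac{\kappa^{2L}}\lambda\Tr(Z_-^\dagger SZ_-),
\end{equation}
which is the last estimate.
\end{proof}

The second lemma converts a unitary on two copies of a space into a unitary on one copy.
The averaging over a circle is the device in Harris's proof of the Russo--Dye theorem~\cite{harris}.
The feedback vector $v$ plays the role of the catalyst of a transducer~\cite{bjy}.

\begin{lemma}[Feedback]\label{lem:feedback}
Let $R=(R_{ab})_{a,b=1}^2$ be a unitary on $\bC^d\oplus\bC^d$ with $\norm{R_{12}}\le c<1$.
For $|z|=1$, put
\begin{equation}
W_z=R_{21}+zR_{22}(I-zR_{12})^{-1}R_{11}.
\end{equation}
Then each $W_z$ is unitary, the average of $W_z$ over the unit circle is $R_{21}$, and every Hermitian $H$ satisfies
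\begin{equation}
\norm{[W_z,H]}\le\frac2{1-c}\norm{[R,H\oplus H]} .
\end{equation}
\end{lemma}

\begin{proof}
The statement about the average follows by expanding the inverse in powers of $z$.
For $u\in\bC^d$, put $v=(I-zR_{12})^{-1}R_{11}u$ and $\xi=\binom u{zv}$.
Then
\begin{equation}\label{eq:loop}
R\xi=\binom v{W_zu}.
\end{equation}
Taking norms gives $\norm{W_zu}=\norm u$, so $W_z$ is unitary.

If $v\ne0$, write $\norm{R_{12}^\dagger v}=x\norm v$, where $x\le c$.
Unitarity of $R$ gives $\norm{R_{11}^\dagger v}=\sqrt{1-x^2}\,\norm v$.
The inner product of Eq.~\eqref{eq:loop} with $\binom v0$ yields
\begin{equation}
\norm v^2\le\sqrt{1-x^2}\,\norm v\norm u+x\norm v^2 .
\end{equation}
Therefore $\norm v^2\le\frac{1+c}{1-c}\norm u^2$ and $\norm\xi^2\le\frac2{1-c}\norm u^2$.
These bounds also hold when $v=0$.

Let $\hat H=H\oplus H$.
By Eq.~\eqref{eq:loop}, the terms containing $v$ cancel in
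\begin{equation}
\langle\xi,(R^\dagger\hat HR-\hat H)\xi\rangle=\langle u,(W_z^\dagger HW_z-H)u\rangle .
\end{equation}
The left side has modulus at most $\norm{[R,\hat H]}\norm\xi^2$.
The operator on the right is Hermitian, so maximizing over unit vectors $u$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uhl}]
Apply Lemma~\ref{lem:filter} to the tuple $O\oplus O'$, with
\begin{equation}
Z_\pm=\frac1{\sqrt2}\binom X{\pm Y},\qquad\beta=\frac{\eta^4}{400}.
\end{equation}
Here $Z_-^\dagger U_wZ_+=\frac12[M_w(X,O)-M_w(Y,O')]$.
Hence $\norm{PZ_-}_2^2\le r\kappa^{2L}\tau^2/(4\beta)=\beta$, and also $\norm{(I-P)Z_+}_2^2\le\beta$.

As in Ref.~\cite{kos}, we exponentiate the operator that separates the sum from the difference.
For $0\le\theta\le\pi/2$, let $R=e^{i\theta(2P-I)}$.
Duhamel's formula gives
\begin{equation}\label{eq:Rcomm}
\norm{[R,O_j\oplus O_j']}\le\frac{2\theta}{L\cos1}\le\frac6L .
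\end{equation}
The inequality $|e^{ix}-e^{iy}|\le|x-y|$ and the functional calculus give $\norm{(R-e^{\pm i\theta}I)Z_\pm}_2\le\pi\sqrt\beta$.
Since $\binom X0=(Z_++Z_-)/\sqrt2$,
\begin{equation}\label{eq:Ract}
\Big\|R\binom X0-\binom{\cos\theta\,X}{i\sin\theta\,Y}\Big\|_2\le\pi\sqrt{2\beta}\le\frac{\eta^2}4 .
\end{equation}
Part (a) follows with $\theta=\pi/2$ and $W=-iR$.

For (b), choose $\sin\theta=1-\eta^2/4$.
The eigenvalues of $R$ have the form $e^{ix}$ with $|x|\le\theta$, and
\begin{equation}
|e^{ix}-\cos\theta|^2=1-2\cos x\cos\theta+\cos^2\theta\le\sin^2\theta .
\end{equation}
Thus $\norm{R_{12}}\le\norm{R-\cos\theta\,I}\le\sin\theta$, and Lemma~\ref{lem:feedback} applies with $c=\sin\theta$.
By Eq.~\eqref{eq:Ract},
\begin{equation}
\operatorname{Re}\Tr[Y^\dagger(-iR_{21})X]\ge\sin\theta-\eta^2/4=1-\eta^2/2 .
\end{equation}
Since $R_{21}$ is the average of the $W_z$, some unitary $W=-iW_z$ satisfies $\operatorname{Re}\Tr(Y^\dagger WX)\ge1-\eta^2/2$.
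This means $\norm{WX-Y}_2\le\eta$.
Lemma~\ref{lem:feedback} and Eq.~\eqref{eq:Rcomm} give $\norm{[W,O_j]}\le(8/\eta^2)(6/L)$.
\end{proof}

\section{Proofs for Purification-assisted Learning}\label{app:upper}

Let $\mathcal M$ be the set of all families $M(X,O)$, over all dimensions, at fixed $r$ and $k$.
Each $M_w$ lies in the unit ball of a fixed finite-dimensional space, and the weights are summable.
Hence $\mathcal M$ is totally bounded in $\norm\cdot_\kappa$ and has compact closure.

\subsection{The Universal Protocol}

\begin{proof}[Proof of Theorem~\ref{thm:tomo}]
The number of copies is $2\sum_wT_w\le4T=\cO(r^3\eta^{-8}\kappa^{2L})$.

When $r$ is a power of two, there are $r+1$ mutually unbiased bases, and their vectors satisfy~\cite{wf}
\begin{equation}
\sum_v\langle v|Q\ket v\,\proj v=Q+\Tr(Q)I\qquad\text{for every }Q .
\end{equation}
For $r=1$, take the trivial basis twice.
Together with Observation~\ref{obs:linear}, this identity shows that a record has mean $X^\dagger EX$.
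Its squared Hilbert--Schmidt norm is $r^2+r-1\le2r^2$.
If $T_w\ge1$, then $T_w\ge T\kappa^{-|w|}/2$, and independence gives
\begin{equation}
\bE\norm{\hat M_w-M_w}_2^2\le\frac{4r^2}{T_w}\le\frac{8r^2\kappa^{|w|}}T .
\end{equation}
If $T_w=0$, the final bound still holds, because $\norm{M_w}_2^2\le1<\kappa^{|w|}/T$.
Summing over words gives $\bE\norm{\hat M-M(X,O)}_\kappa^2\le16r^2/T\le\tau^2/160$.
By Markov's inequality, $\norm{\hat M-M(X,O)}_\kappa\le\tau/4$ with probability at least $9/10$.
Assume this event.
Since $X$ is a candidate in step (3), we have $\norm{M(Y,O)-M(X,O)}_\kappa\le\tau/2$.

For (a), Theorem~\ref{thm:uhl}(b) provides $W$.
The instance $(W\rho W^\dagger,WOW^\dagger)$ has the same value of $f$ as $(\rho,O)$ and is within distance $\eta+\delta$ of $(\hat\rho,O)$.
This proves Eq.~\eqref{eq:err}.

For (b), let $f$ be intrinsic, and let $(Y,O')$ be any pair whose moments are within $\tau$ of those of $(X,O)$.
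With $\sigma=YY^\dagger$, we have
\begin{equation}
f(\rho;O)=f(\rho\oplus0;O\oplus O'),\qquad f(\sigma;O')=f(0\oplus\sigma;O\oplus O').
\end{equation}
Conjugating the first enlarged instance by the unitary of Theorem~\ref{thm:uhl}(a) brings it within distance $\eta+6/L$ of the second.
Therefore
\begin{equation}\label{eq:momentcont}
\norm{M(X,O)-M(Y,O')}_\kappa\le\tau\quad\Longrightarrow\quad|f(XX^\dagger;O)-f(YY^\dagger;O')|\le\omega_f(\eta+6/L).
\end{equation}
Taking $O'=O$ gives the first claim.
For the second, fix finitely many pairs $(Y,O')$ whose moments form a $\tau/4$-net of $\mathcal M$.
The one closest to $\hat M$ is within $\tau/2$ of $\hat M$, and hence within $3\tau/4$ of $M(X,O)$.
Eq.~\eqref{eq:momentcont} applies to it.
\end{proof}

\subsection{The Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(i)$\Rightarrow$(ii).
Choose $\delta\in(0,1]$ with $\omega_f(2\delta)\le\epsilon/2$.
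Apply Theorem~\ref{thm:tomo}(a) to the nominal tuple with $\eta=\delta$, and output $f(\hat\rho;\tilde O)$.
If $\norm{O-\tilde O}\le\delta$, the error is at most $\omega_f(2\delta)+\omega_f(\delta)\le\epsilon$.

(ii)$\Rightarrow$(iii).
We use the random purification theorem~\cite[Lemma~2.11]{twz}.
For all $N,d,r$, there is a channel that maps $\rho^{\otimes N}$ to $\bE\,\proj\Psi^{\otimes N}$ for every $\rho$ of rank at most $r$, where $\Psi$ is a uniformly random purification in $\bC^d\otimes\bC^r$.
Apply this channel and then the protocol of (ii), which succeeds for every purification.

(iii)$\Rightarrow$(iv).
Discard $B$.

(iv)$\Rightarrow$(i).
Take a protocol with error $\epsilon$, tolerance $\delta$, and $N\ge1$ copies.
Consider instances $(\rho,O)$ and $(\sigma,O')$ at distance at most $\min\{\delta,1/(4N)\}$.
They have purifications whose $N$-fold tensor powers are at trace distance at most $1/4$.
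Run the protocol with nominal tuple $O$, which is admissible for both instances.
On the first purification, the output is within $\epsilon$ of $f(\rho;O)$ with probability at least $2/3$.
It is within $\epsilon$ of $f(\sigma;O')$ with probability at least $2/3-1/4$.
These events intersect, so $|f(\rho;O)-f(\sigma;O')|\le2\epsilon$.
\end{proof}

\subsection{Trace Polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The traces in Eq.~\eqref{eq:trace} are bounded by one.
Their real and imaginary parts are intrinsic and stable, as one sees by changing one factor at a time.
Trace polynomials and their uniform limits are therefore stable and intrinsic.

Conversely, let $f$ be stable and intrinsic.
Eq.~\eqref{eq:momentcont} holds for all $\eta$ and $L$.
Hence $f(XX^\dagger;O)=F(M(X,O))$ for a well-defined, uniformly continuous function $F$ on $\mathcal M$, which extends to the compact closure.
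Polynomials in the entries of the $M_w$ separate points.
They are closed under complex conjugation, since $M_w^\dagger$ is the moment matrix of the inverse word.
By the Stone--Weierstrass theorem, some such polynomial approximates $F$ uniformly to any given error.

Replacing $X$ by $XV$, for a unitary $V$ on $B$, conjugates all the $M_w$ by $V$ and leaves $F$ unchanged.
Averaging the polynomial over $V$ thus does not increase the error.
A polynomial in $r\times r$ matrices that is invariant under simultaneous unitary conjugation is a polynomial in traces of their products~\cite{procesi}.
These traces are
\begin{equation}
\Tr(M_{w_1}\cdots M_{w_t})=\Tr(\rho U_{w_1}\rho U_{w_2}\cdots\rho U_{w_t}).
\end{equation}
Finally, truncate the exponential series in each $U_w$ and take the real part.
The truncation error tends to zero uniformly, because $\norm{O_j}\le1$ and $\norm\rho_1=1$.
\end{proof}

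\subsection{The Symmetry Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Suppose that the criterion holds, where we may take $\delta\le1$.
Apply Theorem~\ref{thm:tomo}(a) with $\eta=\delta$ and output $f_d(\hat\rho)$.
Each measurement has $2r(r+1)$ outcomes, so the decision tree has bounded size.

Conversely, take trees with error $\epsilon/2$ and at most $C\ge1$ edges.
Expand the measurement effect of each edge in Pauli strings $Q$ on $B$:
\begin{equation}
E=\sum_QE_Q\otimes Q,\qquad E_Q=\frac1r\Tr_B[E(I\otimes Q)] .
\end{equation}
Each $E_Q$ is Hermitian and has norm at most one.
Use all of them as observables, padded with zeros to $k=Cr^2$.
Suppose that Eq.~\eqref{eq:sym} holds.
Choose purifications $\Psi$ of $\rho$ and $\Phi$ of $\sigma$ with $\norm{(W\otimes I)\ket\Psi-\ket\Phi}\le\delta$.
For every edge,
\begin{equation}
|\langle\Psi|E\ket\Psi-\langle\Phi|E\ket\Phi|\le\norm{[W\otimes I,E]}+2\delta\le(r^2+2)\delta .
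\end{equation}
Replacing the copies one at a time shows that the two leaf distributions have total variation distance at most $C(r^2+2)\delta$.
Choose $\delta$ so that this equals $1/4$.
The success intervals then intersect, as in the proof of Theorem~\ref{thm:char}, and $|f_d(\rho)-f_d(\sigma)|\le\epsilon$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Hiding a Subsystem from a Small Memory}

The next lemma extends the indistinguishability of a random pure state and the maximally mixed state~\cite{cchl,as} to a random embedding of one part of an arbitrary state.
Its first step uses the approximate orthogonality of permutation operators~\cite{harrow}.
Its second step removes one copy at a time, as does the argument of Ref.~\cite{as}.

\begin{lemma}\label{lem:hide}
Let $\sigma$ be a state on $\bC^{d_0}\otimes\bC^r$ with first marginal $\sigma_1$.
Let $J:\bC^r\to\bC^m$ be a Haar-random isometry, where $m\ge r$, and put
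\begin{equation}
\sigma_J=(I\otimes J)\sigma(I\otimes J)^\dagger,\qquad\bar\sigma=\sigma_1\otimes I/m .
\end{equation}
For any protocol with $q$ qubits of memory, the output distributions on $\bE_J\sigma_J^{\otimes N}$ and on $\bar\sigma^{\otimes N}$ have total variation distance at most $2^qN^2/m$.
\end{lemma}

\begin{proof}
We may assume $N^2\le m$.

\emph{Step 1: replacing the isometry by a Gaussian matrix.}
Let $G$ be an $m\times r$ matrix of independent standard complex Gaussians.
Put
\begin{equation}
\sigma_G=\frac1m(I\otimes G)\sigma(I\otimes G)^\dagger,\qquad\Omega_t=\bE\,\sigma_G^{\otimes t},
\end{equation}
so that $\Omega_1=\bar\sigma$.
We write $\pi$ both for a permutation and for its action on $t$ tensor factors.
For an operator $Q$ on $(\bC^r)^{\otimes t}$, Wick's formula gives
\begin{equation}\label{eq:wick}
\bE\,G^{\otimes t}QG^{\dagger\otimes t}=\sum_{\pi\in S_t}\Tr(Q\pi^{-1})\,\pi .
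\end{equation}
By Schur--Weyl duality, $Q'=\bE J^{\otimes t}QJ^{\dagger\otimes t}$ is a linear combination $\sum_\nu b_\nu\nu$ of permutations.
Since $J$ is an isometry,
\begin{equation}
\Tr(Q\pi^{-1})=\Tr(Q'\pi^{-1})=\sum_\nu b_\nu m^{\cyc(\pi\nu^{-1})},
\end{equation}
where $\cyc$ counts cycles.
Thus Eq.~\eqref{eq:wick} equals $m^tC_tQ'$, with $C_t=\sum_\pi m^{\cyc(\pi)-t}\pi$.
By linearity, $\Omega_t=(I\otimes C_t)\,\bE_J\sigma_J^{\otimes t}$.
For $t\le N$,
\begin{equation}
\norm{C_t-I}\le\prod_{l=0}^{t-1}\Big(1+\frac lm\Big)-1\le e^{t^2/(2m)}-1\le\frac{t^2}m .
\end{equation}
Consequently,
\begin{equation}\label{eq:gauss}
\norm{\Omega_N-\bE_J\sigma_J^{\otimes N}}_1\le N^2/m,\qquad\Tr\Omega_t\le2 .
\end{equation}

\emph{Step 2: decoupling one copy.}
Let $\Lambda_t$ be the channel from the first $t$ copies to the classical record and the memory, and let $g\in\bC^{mr}$ list the entries of $G$.
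Expanding $\Lambda_t$ in Kraus operators and $\sigma$ in eigenvectors gives
\begin{equation}
\Lambda_t(\sigma_G^{\otimes t})=\sum_\alpha\proj{h_\alpha}\otimes p_\alpha(g)p_\alpha(g)^\dagger .
\end{equation}
Here $h_\alpha$ is a classical record, and $p_\alpha$ is a homogeneous holomorphic polynomial of degree $t$ with values in $\bC^{2^q}$.
Moreover, $\sum_\alpha\bE\norm{p_\alpha}^2=\Tr\Omega_t\le2$.

For holomorphic polynomials $u$ and $v$, Gaussian integration by parts reads $\bE[u\,\overline{g_yv}]=\bE[(\partial_yu)\bar v]$.
Applying it twice to the components of $p=p_\alpha$ gives
\begin{equation}
\bE[p_ag_x\,\overline{p_bg_y}]=\delta_{xy}\bE[p_a\overline{p_b}]+\bE[\partial_yp_a\,\overline{\partial_xp_b}] .
\end{equation}
Hence $\bE[pp^\dagger\otimes(gg^\dagger-I)]$ is the partial transpose of the positive matrix
\begin{equation}
\Gamma_{(a,x),(b,y)}=\bE[\partial_xp_a\,\overline{\partial_yp_b}] .
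\end{equation}
Integration by parts and Euler's identity $\sum_xg_x\partial_xp=tp$ give $\Tr\Gamma=t\,\bE\norm p^2$.
The partial transpose of a pure state with Schmidt coefficients $s_l$ has trace norm $(\sum_ls_l)^2$, which is at most its Schmidt rank.
Decomposing $\Gamma$ into pure states, we obtain
\begin{equation}\label{eq:pt}
\norm{\bE[pp^\dagger\otimes(gg^\dagger-I)]}_1\le2^qt\,\bE\norm p^2 .
\end{equation}

We can write $\sigma_G=\mathcal T(gg^\dagger)$ for a completely positive map $\mathcal T$, and then $\mathcal T(I)=\bar\sigma$.
Since $\Tr\sigma_G\le\norm g^2/m$, the map $m\mathcal T$ is trace nonincreasing.
Apply $\mathcal T$ to the last factor in Eq.~\eqref{eq:pt} and sum over $\alpha$.
This gives
\begin{equation}\label{eq:hybrid}
\norm{(\Lambda_t\otimes\mathrm{id})(\Omega_{t+1}-\Omega_t\otimes\bar\sigma)}_1\le2^{q+1}t/m .
\end{equation}

\emph{Step 3: summing the errors.}
Consider the inputs $\Omega_t\otimes\bar\sigma^{\otimes(N-t)}$ for $t=1,\dots,N$.
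The rounds after round $t$ form a channel, so Eq.~\eqref{eq:hybrid} bounds the $\ell_1$ distance between the outputs on consecutive inputs.
These distances sum to at most $2^qN^2/m$.
Adding Eq.~\eqref{eq:gauss} and dividing by two proves the lemma.
\end{proof}

\subsection{The Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
(a) The restriction of $f$ to pure states is a stable intrinsic property with rank bound one.
Apply Theorem~\ref{thm:tomo}(b) to the instance $(\proj\Psi,\tilde O\otimes I_B)$, treating $AB$ as the system and using a trivial purifying register.
Every measurement in Box~\ref{box:protocol} then acts on $A$ alone, so it can be performed on $\rho$.
By Eq.~\eqref{eq:blind}, the result estimates $f(\rho;\tilde O)$.
A tolerance $\delta$ adds at most $\omega_f(\delta)$ to the error.

(b) Take an instance $(\rho,O)$ and a purification $\Psi$ for which the two sides of Eq.~\eqref{eq:blind} differ by $3\epsilon_0>0$.
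Padding with a zero block changes neither side, so we may assume that the dimension $d_0$ is a power of two.
For large $n$, put $m=2^n/d_0\ge r$ and use the observables $O\otimes I_m$.
Let $\sigma=\rho\otimes\proj0$ and $\sigma'=\proj\Psi$.
Both states have rank at most $r$ and first marginal $\rho$.
Since $f$ is intrinsic, every isometry $J$ satisfies
\begin{equation}
f(\sigma_J;O\otimes I_m)=f(\rho;O),\qquad f(\sigma'_J;O\otimes I_m)=f(\proj\Psi;O\otimes I_B).
\end{equation}
The output distributions of an estimator with error $\epsilon_0$ on these two ensembles therefore have total variation distance at least $1/3$.
By Lemma~\ref{lem:hide}, this distance is at most $2^{q+1}N^2/m$.
Hence $N\ge2^{(n-q)/2}/\sqrt{6d_0}$.
\end{proof}

\subsection{The Exponent in the Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Put $\ell=\lfloor1/(13\epsilon)\rfloor$, $b=\lfloor\log_2(k-1)\rfloor$, and $p=2^b$.
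Then $p+1\le k$ and $p\ge\max\{2,k/2\}\ge\sqrt k$.
Label $p-1$ of the observables as $O_z$, for nonzero $z\in\mathbb F_2^b$, and set $O_0=I$.
Call two further observables $F_1$ and $F_2$.
Define
\begin{equation}
\Pi_a=\frac1p\sum_z(-1)^{a\cdot z}O_z,\qquad K_a=F_1F_2\Pi_a,\qquad a\in\mathbb F_2^b .
\end{equation}
Parseval's identity gives $\sum_a\Pi_a^\dagger\Pi_a=p^{-1}\sum_zO_z^2\le I$, so $\sum_a\ket a\otimes K_a$ is a contraction.
The same identity, applied to differences, shows that this contraction changes by at most $3\norm{O-O'}$ when $O$ is replaced by $O'$.
For $x\in(\mathbb F_2^b)^\ell$, put
\begin{equation}
\mu_x=\norm{K_{x_\ell}\cdots K_{x_1}X}_2^2,\qquad f(\rho;O)=\frac1{6\ell}\sum_x|\mu_x-p^{-\ell}| .
\end{equation}
This depends on $X$ only through $\rho$, and it is intrinsic.
The vector $\sum_x\ket x\otimes K_{x_\ell}\cdots K_{x_1}X$ has norm at most one and changes by at most $\norm{X-Y}_2+3\ell\norm{O-O'}$ between two instances.
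The $\ell_1$ change in $\mu$ is at most twice this amount.
For optimally chosen purifications it is thus at most $6\ell D$, so $f$ is Lipschitz.

Now take $A=(\bC^p)^{\otimes\ell}$ and $d=p^\ell$.
Let $O_z$ be the Pauli $Z$ string with label $z$ on the first factor.
The cyclic shift that brings the second factor to the first position is a product of two reflections of the $\ell$ positions.
Let $F_1$ and $F_2$ be these reflections, which are Hermitian unitaries.
Then $\mu_x=\langle x|\rho\ket x$.

Consider the pure states $|S|^{-1/2}\sum_{x\in S}e^{i\phi_x}\ket x$ with independent uniform phases.
Here $S$ is either the whole basis or a uniformly random half of it.
The values of $f$ are $0$ and $1/(6\ell)>2\epsilon$, respectively, so an estimator distinguishes the two cases with probability at least $2/3$.

After averaging over the phases, $N$ copies of such a state can be prepared from $N$ independent uniform samples from $S$: one prepares the symmetric state with the sampled occupation numbers.
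Conditioned on being distinct, these samples have the same distribution in both cases.
A repetition has probability at most $N^2/d$ in either case.
Hence $N^2/d\ge1/3$, and $N\ge p^{\ell/2}/\sqrt3\ge k^{\ell/4}/\sqrt3$.
\end{proof}

\end{document}
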